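\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{The best kernel for approximation\\ via location-scale finite mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Location-scale finite mixtures of any bounded probability density function (PDF) can approximate every PDF in $\mathcal{L}_p$. We ask how much can be gained by choosing this kernel well. For $m$ components, and for targets on $\R^n$ that are $s$-H\"older perturbations of the normal PDF, we prove that: (a) no kernel, however irregular, has a worst-case $\mathcal{L}_p$ error of smaller order than $(m\log m)^{-s/n}$; (b) one kernel attains this order for every $s>0$ and every finite $p\ge1$, and such kernels are dense among all PDFs; and (c) the normal kernel, the Student kernels and all Schwartz kernels fail to attain it.
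\end{abstract}

\section{Introduction}

Fix $n\in\mathbb{N}$. A probability density function (PDF) is a measurable $f:\R^n\to[0,\infty)$ with $\int f=1$. Write $[m]=\{1,\dots,m\}$. Each PDF $g$, which we call a kernel, generates the class of $m$-component location-scale finite mixtures
\[
\M_m^g=\left\{\sum_{i=1}^m\frac{c_i}{\sigma_i^n}\,g\left(\frac{\cdot-\mu_i}{\sigma_i}\right):\mu_i\in\R^n,\ \sigma_i>0,\ c_i\ge0,\ \sum_{i=1}^mc_i=1\right\}.
\]
We write $\|\cdot\|_p$ for the norm of $\mathcal{L}_p=\mathcal{L}_p(\R^n)$, $|x|$ for the maximum norm of a vector, and $\K_R=[-R,R]^n$. For $s>0$, let $\|u\|_{\mathcal{C}^s}$ be the largest among the supremum norms of the derivatives of $u$ of order at most $\lceil s\rceil-1$ and the H\"older constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$.

Building on \citet{N20}, \citet{N23} showed that almost nothing need be assumed of the kernel for its mixtures to be dense.

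\begin{thm}[Theorem 2 of \citealp{N23}]\label{old}
Let $f$ and $g$ be PDFs.
\begin{itemize}
\item[(a)] If $f$ and $g$ are continuous, then on each compact set $f$ is a uniform limit of mixtures $h_m\in\M_m^g$.
\item[(b)] If $1\le p<\infty$, $f\in\mathcal{L}_p$ and $g\in\mathcal{L}_\infty$, then $f$ is an $\mathcal{L}_p$ limit of mixtures $h_m\in\M_m^g$.
\end{itemize}
\end{thm}

Since nearly every kernel works, it is natural to ask which kernel needs the fewest components. To our knowledge this question has not been considered. In the available rate results the kernel is given in advance. For general kernels, targets of Sobolev smoothness $s\le1$, and $1<p\le2$, \citet{N25} obtain the order $m^{-s/(sq+n)}$, where $1/p+1/q=1$. For normal kernels and $s$-smooth targets with regular tails, the constructions of \citet{KRV} and \citet{STG} give $m^{-s/n}$ multiplied by a positive power of $\log m$. If arbitrary real weights are allowed, the logarithm can be removed \citep{KP,HR}. The order $m^{-s/n}$ is also the limit for methods whose $O(m)$ parameters depend continuously on the target \citep{DHM}.

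One might expect a designed kernel to do very much better. There are activation functions with which a neural network of fixed size approximates every continuous function on a cube \citep{MP,Y21}. Likewise, if the weight is unconstrained and the error is measured on a compact set, then one location-scale component suffices: store small multiples of a dense sequence of targets in the tail of $g$. That device is unavailable in the setting of Theorem \ref{old}(b). The weights sum to one, and the error is measured on all of $\R^n$, so every part of every component is visible.

We show that the best possible gain over $m^{-s/n}$ is exactly the replacement of $m$ by $m\log m$, and that the familiar smooth kernels do not achieve it. Lower bounds with such a logarithm are known for dictionaries of restricted size or with special generators \citep{KT,MM}. Ours uses the same counting principle, but needs no assumption on the kernel. The closest upper bound that we know of is the logarithmic gain of \citet{Y17} for multilayer networks. It relies on composition and on signed weights, and mixtures have neither.

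Section \ref{s2} states the result. Section \ref{s3} constructs the kernel and proves the lemmas that we need, and Section \ref{s4} completes the proof. Results quoted from the literature are collected in Appendix \ref{app}.

\section{Main result}\label{s2}

Let $\phi$ be the standard normal PDF on $\R^n$. For $s>0$ and $B>1$, our targets are
\[
\mathcal{F}=\left\{f=u\phi:\ f\text{ is a PDF},\ u\ge1/B,\ \|u\|_{\mathcal{C}^s}\le B\right\}.
\]
For $m\ge2$, put
\[
E_{m,p}(g)=\sup_{f\in\mathcal{F}}\ \inf_{h\in\M_m^g}\|f-h\|_p,\qquad\epsilon_m=(m\log m)^{-s/n}.
\]
Call a kernel \emph{regular} if it is infinitely differentiable and there is a $\vartheta>0$ such that, for each $j\ge0$, its derivatives of order $j$ are $O((1+|x|)^{-n-\vartheta-j})$. All Schwartz PDFs are regular, and so are the multivariate Student PDFs.

\begin{thm}\label{main}
The following statements hold in every dimension $n$.
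\begin{itemize}
\item[(a)] There is a $c=c(n,s,B)>0$ such that, for every PDF $g$, every $p\in[1,\infty]$ and every $m\ge2$,
\[
E_{m,p}(g)\ge c\,\epsilon_m.
\]
\item[(b)] For each $r\in\mathbb{N}$, there is a strictly positive, rapidly decreasing PDF $g$, with $r$ bounded continuous derivatives, such that, for all $s>0$, $B>1$, $p\in[1,\infty)$ and $m\ge2$,
\[
E_{m,p}(g)\le C(g,s,B,p)\,\epsilon_m.
\]
Such kernels are dense in the set of all PDFs, in the $\mathcal{L}_1$ norm.
\item[(c)] If $g$ is regular, then $E_{m,p}(g)/\epsilon_m\to\infty$ as $m\to\infty$, for all $s>0$, $B>1$ and $p\in[1,\infty]$.
\end{itemize}
\end{thm}

Thus $\inf_gE_{m,p}(g)\asymp(m\log m)^{-s/n}$ for finite $p$, and the order cannot be improved by letting the kernel depend on $m$, $s$ or $p$. The normal kernel is not optimal, although kernels arbitrarily close to it are. We make no claim in (b) about $p=\infty$ or about targets with zeros.

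The kernel in (b) is a smooth PDF plus a sequence of faint oscillating patterns. The frequencies of a pattern fall into about $b$ groups. The scale of a component decides which frequencies of the target it acts on, and the digits of its location set the phases of the groups separately. With $b\asymp\log m$, one component then does the work of $b$ ordinary ones.

Several ingredients are borrowed. Splitting coordinates into groups and controlling one sign per group is an idea of \citet{RS}. The moment bounds for sparse sets of frequencies follow \citet{Ru}. We use the sampling argument of Maurey \citep{Pi}, a condition of the type introduced by \citet{SF}, and Hahn--Banach separation in the manner of \citet{N23}.

\section{Technical preliminaries}\label{s3}

Put $\ee(t)=\exp(2\pi it)$, $\hat v(\xi)=\int v(x)\ee(-x\cdot\xi)\dd x$ and $\iota=(1,0,\dots,0)$. The spectrum of $v$ is the support of $\hat v$. Convolution is denoted by $\star$, and $v_{(k)}=k^nv(k\,\cdot)$ is a dilate of $v$. Positive constants $c$ and $C$ may change from line to line. In Lemmas \ref{freq}--\ref{shell}, they depend only on $n$, $p$ and fixed auxiliary functions, and $b$ is an integer that is sufficiently large in terms of the same data.

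Fix an even Schwartz function $w>0$ on $\R$, nonincreasing on $[0,\infty)$, with $\hat w\ge1/2$ on $[-16,16]$ and with spectrum in some interval $[-D,D]$. To obtain one, take a nonzero, real, even $v$ with $\hat v\in\mathcal{C}_c^\infty$, and normalize and dilate $x\mapsto\int_x^\infty tv(t)^2\dd t$. Set
\[
M=16^b,\qquad F=M^5,\qquad L=24DF.
\]
We begin by choosing the frequencies.

\begin{lem}\label{freq}
There are sets $\Lambda_j\subset[M,2M+1]\cap(\Z+8^{-j}+M^{-4}/2)$, $j\in[b+1]$, of size $b^3$ for $j\in[b]$ and of size one for $j=b+1$, with the following properties. Write $\Lambda$ for their union and $t_\lambda=\log(\lambda/M)\in[0,1]$.
\begin{itemize}
\item[(a)] If two lists of $q\le\sqrt b$ elements of $\Lambda$ have sums that differ by less than one, then the lists agree up to order.
\item[(b)] For $j\in[b]$ and $|\xi|\le M^{10}$, the average $S_j(\xi)=b^{-3}\sum_{\lambda\in\Lambda_j}\ee(\xi t_\lambda)$ satisfies
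\[
|S_j(\xi)|\le C\big((1+|\xi|)^{-1}+b^{-1/2}\big).
\]
\end{itemize}
\end{lem}

\begin{proof}
Give the element of $\Lambda_{b+1}$ the integer part $M$. Draw the other $b^4$ integer parts independently and uniformly from $\{M+1,\dots,2M\}$.

If two lists of indices have equal length and are not rearrangements of each other, then the difference of the sums involves at least two frequencies, and hence a random one, with a nonzero integer coefficient. It therefore has modulus below one with probability at most $2/M$. There are $\exp(O(\sqrt b\log b))=o(M)$ pairs of lists. So, with probability tending to one, the frequencies are distinct and (a) holds.

By Lemma \ref{expsum}, $\E S_j$ satisfies the bound in (b). By Lemma \ref{prob}(a), for fixed $j$ and $\xi$, the probability that $|S_j(\xi)-\E S_j(\xi)|>b^{-1/2}$ is at most $4\exp(-b^2/4)$. Take a union bound over $j$ and over the $\exp(O(b))$ multiples of $1/b$ in $[-M^{10},M^{10}]$. Since $S_j$ and $\E S_j$ are $2\pi$-Lipschitz, (b) also holds with probability tending to one.
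\end{proof}

Let $\beta_\lambda=1$ on $\Lambda_{b+1}$ and $\beta_\lambda=b^{-2}$ on the rest of $\Lambda$. Then $\sum\beta_\lambda^2=2$ and $\sum\beta_\lambda\le2b^2$. The factor $1/b$ in the next lemma is the source of the logarithmic gain.

\begin{lem}\label{dual}
Let $X:[-5,5]\to\mathbb{C}$ be $M^9$-Lipschitz, and suppose that
\begin{equation}\label{hyp}
\re\sum_{\lambda\in\Lambda}\beta_\lambda\ee(-\lambda\tau)X(t+t_\lambda)\le1\qquad\text{for }|t|\le4,\ 0\le\tau\le8^{b+1}.
\end{equation}
Then $\int_{-2}^2|X|^2\le C/b$.
\end{lem}

\begin{proof}
For $u\in[0,1]$ and $|t|\le4$, put $T_j(u,t)=\sum_{\lambda\in\Lambda_j}\beta_\lambda\ee(-\lambda u)X(t+t_\lambda)$. Take $\tau=u+\tau'$, where $\tau'=\sum_{j=1}^{b+1}d_j8^{j-1}$ has digits $d_j\in\{0,\dots,7\}$. The sum in \eqref{hyp} becomes
\[
\ee(-\tau'M^{-4}/2)\sum_{j=1}^{b+1}\ee(-8^{-j}\tau')\,T_j(u,t).
\]
Modulo one, $8^{-j}\tau'$ is $d_j/8$ plus a function of $d_1,\dots,d_{j-1}$. We may thus choose the digits successively so that every nonzero summand has argument in $[-\pi/8,\pi/8]$. The prefactor also has argument in that interval. Hence
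\begin{equation}\label{groups}
\sum_{j=1}^{b+1}|T_j(u,t)|\le2.
\end{equation}
The term $j=b+1$ shows that $|X|\le2$ on $[-3,3]$.

Let $\zeta$ be the continuous piecewise linear function that is one on $[-2,2]$ and zero outside $[-3,3]$. Put $Z=\zeta|X|^2$ on $\R$, and $I=\int Z$. Then $0\le Z\le4$ and $\|Z'\|_2\le CM^9$. We may assume that $I\ge1/b$. For $j\in[b]$, the function
\[
Y_j(t)=b^{-3}\sum_{\lambda\in\Lambda_j}Z(t+t_\lambda)
\]
vanishes outside $[-4,3]$ and has integral $I$.

As a function of $u$, $T_j$ is a unimodular factor times a trigonometric polynomial with integer frequencies. In norms over $u\in[0,1]$, we have $\|T_j\|_2^2\ge Y_j(t)/b$, and Lemma \ref{freq}(a) with $q=2$ gives $\|T_j\|_4^4\le2\|T_j\|_2^4$. By H\"older's inequality, $\|T_j\|_1\ge\|T_j\|_2/\sqrt2$. Integrating \eqref{groups} over $u$ therefore yields
\begin{equation}\label{roots}
\sum_{j=1}^bY_j(t)^{1/2}\le\sqrt{8b}.
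\end{equation}

On the other hand, by Plancherel's theorem and Lemma \ref{freq}(b),
\[
\int Y_j^2=\int|\hat Z|^2|S_j|^2\le C\left(I^2+b^{-1}\|Z\|_2^2+M^{-20}\|Z'\|_2^2\right)\le CI^2.
\]
Since $I\le(\int Y_j^{1/2})^{2/3}(\int Y_j^2)^{1/3}$, it follows that $\int Y_j^{1/2}\ge c\sqrt I$. Integrating \eqref{roots} over $[-4,3]$ gives $b\sqrt I\le C\sqrt b$, as required.
\end{proof}

Define a wave packet $a$, a pattern $\psi$ and a weight $\rho$ by
\begin{gather*}
a(x)=\ee(x_1)\,w(x_1/L)\prod_{\nu=2}^nw(x_\nu),\qquad\psi(x)=\re\sum_{\lambda\in\Lambda}\beta_\lambda\,a(\lambda x/M),\\
\rho(x)=\left(1+x_1^2/L^2+x_2^2+\dots+x_n^2\right)^{-n}.
\end{gather*}
The spectrum of $\psi$ lies in $\{1/2\le|\xi|\le3D\}$, and $\int\rho\le CL$. Our building blocks are
\[
\mathcal{D}=\{0\}\cup\left\{\psi(e^t\,\cdot-M\tau\iota):|t|\le4,\ 0\le\tau\le8^{b+1}\right\}.
\]

\begin{lem}\label{convex}
The class $\mathcal{D}$ has the following properties.
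\begin{itemize}
\item[(a)] If $d\in\mathcal{D}$ and $p\ge2$ is even, then $|d|\le Cb^2\rho$ and $\|d/\rho\|_p^p\le CL$.
\item[(b)] There is a constant $C_0$ such that the following holds. Let $W:[-2,2]\to\mathbb{C}$ be continuous, let $V=\re\int_{-2}^2W(t)a(e^t\,\cdot)\dd t$, and let $A=C_0b^{-1/2}\|W\|_2$. Then some finite convex combination $\bar d$ of elements of $\mathcal{D}$ satisfies $|V-A\bar d|\le AM^{-3}\rho$.
\end{itemize}
\end{lem}

\begin{proof}
A nonzero $d\in\mathcal{D}$ equals $\re\sum\beta_\lambda a_\lambda$, where $a_\lambda(x)=a(e^{t+t_\lambda}x-\lambda\tau\iota)$. Since $\lambda\tau/L\le C8^bM^{-4}$ and $w$ is a Schwartz function,
\begin{equation}\label{shift}
|a_\lambda|\le C\rho^2,\qquad\left|a_\lambda-\ee(-\lambda\tau)a(e^{t+t_\lambda}\,\cdot)\right|\le C8^bM^{-4}\rho.
\end{equation}

(a) The first claim follows from \eqref{shift}. For the second, write $p=2q$ and expand $\int\rho^{-p}|\sum\beta_\lambda a_\lambda|^{2q}$. The spectrum of $\prod_{i=1}^qa_{\lambda_i}\overline{a_{\lambda_i'}}$ has first coordinate within $C/L$ of $e^t\sum_i(\lambda_i-\lambda_i')/M$. By Lemma \ref{freq}(a), it avoids the origin unless the two lists agree up to order. As $\rho^{-p}$ is a polynomial, only such pairs of lists contribute. By \eqref{shift}, their total is at most $Cq!(\sum\beta_\lambda^2)^q\int\rho^p\le CL$.

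(b) Assume that $A>0$. Work in the space of real continuous functions $v$ with finite norm $\sup|v|/\rho$. Let $\mathbb{U}$ be the open $M^{-3}$-neighbourhood of the convex hull of $\mathcal{D}$, and suppose that $V/A\notin\mathbb{U}$. The set $\mathbb{U}$ is open and convex and contains zero. So the Hahn--Banach theorem gives a continuous linear functional $\ell$ with $\ell\le1$ on $\mathbb{U}$ and $\ell(V/A)\ge1$. In particular, $\ell\le1$ on $\mathcal{D}$ and $\|\ell\|\le M^3$.

Extend $\ell$ complex-linearly, and put $X(t)=\ell(a(e^t\,\cdot))$. For $|t|\le5$ we have $|\partial_ta(e^tx)|\le CL\rho(x)$, so $X$ has Lipschitz constant at most $CLM^3\le M^9$. By \eqref{shift}, the left-hand side of \eqref{hyp} is at most $1+Cb^28^b/M\le2$. Lemma \ref{dual}, applied to $X/2$, gives
\[
1\le\ell(V/A)=A^{-1}\re\int_{-2}^2WX\le C/C_0.
\]
This is a contradiction when $C_0$ is large.
\end{proof}

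Fix a Schwartz function $\Theta$ such that $\hat\Theta$ is real and even, equals one on $\K_1$, and vanishes outside $\K_2$. By an even partition of unity, write
\[
\Theta_{(2)}-\Theta=P^1+\dots+P^n,
\]
where $P^\nu$ is a real Schwartz function with spectrum in $\{|\xi|\le4,\ |\xi_\nu|\ge1/2\}$. A function on a unit cube with frequencies near $\Omega$ has about $\Omega^n$ degrees of freedom. The next lemma approximates it by about $\Omega^n/b$ copies of $\psi$.

\begin{lem}\label{shell}
Let $p\ge2$ be even, $M^{-1/4}\le\eta\le1$, $\Omega\ge L^2$ and $R\in[1,2]$. Let $v\in\mathcal{L}_p$ be real and vanish outside $\K_R$. Then there is a sum
\[
u=\sum_iA_i\,\psi\left(\frac{\cdot-\mu_i}{\sigma_i}\right),\qquad A_i>0,\quad\Omega\sigma_i\in[e^{-4},e^4],\quad\mu_i\in\K_{R+L^2/\Omega},
\]
of at most $C\Omega^n/(\eta^2b)$ terms, such that $\|P^1_{(\Omega)}\star v-u\|_p\le\eta\|v\|_p$. Moreover, the function $U=\sum_iA_i(1+\Omega|\cdot-\mu_i|/L)^{-n-1}$ satisfies
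\begin{equation}\label{envelope}
\|U\|_p\le CL^n\|v\|_p,\qquad\|U\|_\infty\le CL^n\Omega^{n/p}\|v\|_p.
\end{equation}
\end{lem}

\begin{proof}
After a dilation, we may work at frequency one, with $v$ vanishing outside $\K_{\Omega R}$. Normalize so that $\|v\|_p=1$.

\emph{Step 1: a reproducing formula.} Fix a nonzero, real, even Schwartz function $\kappa$ on $\R$, with $\hat\kappa\ge0$ supported in $[-1,1]$. For $|\xi|\le4$ and $\xi_1\ge1/2$, put
\[
\Xi(\xi)=\int_{-2}^2\hat\kappa\big(L(\xi_1-e^t)\big)\,e^{-nt}\hat a(e^{-t}\xi)\dd t=\int_{-1}^1\hat\kappa(z)\,\omega^{-n-1}\hat w(z/\omega)\prod_{\nu=2}^n\hat w(\xi_\nu/\omega)\dd z,
\]
where $\omega=\xi_1-z/L$. The second form shows that $\Xi\ge c$, and that each derivative of $\Xi$ is bounded independently of $b$. Define $G$ by $\hat G=2\cdot\mathbf{1}_{\{\xi_1>0\}}\hat P^1/\Xi$. Its Schwartz seminorms are then bounded independently of $b$. Put
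\[
W(y,t)=\frac1L\int_\R(G\star v)(y+z\iota)\,\kappa(z/L)\,\ee(-e^tz)\dd z.
\]
The Fourier transform of $W(\cdot,t)$ is $\hat G(\xi)\hat v(\xi)\hat\kappa(L(\xi_1-e^t))$. Since $P^1\star v$ is real, we obtain
\[
(P^1\star v)(x)=\re\int_{-2}^2\int W(y,t)\,a(e^t(x-y))\dd y\dd t.
\]
As a function of $y$, the integrand is a Schwartz function whose spectrum lies in a fixed cube. By Poisson summation, there is a constant $\Delta>0$ such that the inner integral equals $\Delta^n$ times the sum over $y\in\Delta\Z^n$. Apply Lemma \ref{convex}(b) to $\Delta^nW(y,\cdot)$ at each such $y$. This gives numbers $A_y$ and convex combinations $\bar d_y$ with
\begin{equation}\label{repr}
\Big|P^1\star v-\sum_yA_y\bar d_y(\cdot-y)\Big|\le M^{-3}\sum_yA_y\rho(\cdot-y).
\end{equation}

\emph{Step 2: the coefficients.} Plancherel's theorem in the variable $e^t$ gives
\[
A_y^2\le\frac{C}{bL^2}\int_\R|(G\star v)(y+z\iota)|^2\kappa(z/L)^2\dd z.
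\]
By Jensen's inequality, $A_y^p\le C(bL)^{-p/2}(\tilde G\star|v|^p)(y)$, where
\[
\tilde G(x)=\frac1L\int_\R|G(x+z\iota)|\,\kappa(z/L)^2\dd z.
\]
The lattice sum $\sum_y\tilde G(y-x)$ is bounded uniformly in $x$, and the terms with $|y-x|\ge L^2/2$ contribute $O(L^{-N})$ for every $N$. Thus, with $\mathbb{Y}=\Delta\Z^n\cap\K_{\Omega R+L^2/2}$,
\begin{equation}\label{coef}
\sum_yA_y^p\le C(bL)^{-p/2},\qquad\sum_{y\notin\mathbb{Y}}A_y^p\le CL^{-2p}.
\end{equation}
Both $\int\rho$ and $\sup_x\sum_y\rho(x-y)$ are at most $CL$. Hence $\|\sum_yz_y\rho(\cdot-y)\|_p\le CL(\sum_y|z_y|^p)^{1/p}$ for any sequence $(z_y)$. Combining this with \eqref{repr}, \eqref{coef} and Lemma \ref{convex}(a) gives
\begin{equation}\label{mean}
\Big\|P^1\star v-\sum_{y\in\mathbb{Y}}A_y\bar d_y(\cdot-y)\Big\|_p\le C\left(M^{-3}L^{1/2}+b^2/L\right)\le CM^{-1/2}\le\eta/2.
\end{equation}

\emph{Step 3: sampling.} Let $\varpi=C_1/(\eta^2b)$, with $C_1\ge1$ to be chosen. Let $d_y$ be a finitely valued random element of $\mathcal{D}$ with mean $\bar d_y$. At each $y\in\mathbb{Y}$, perform $\lceil\varpi\rceil$ trials, all trials being independent. With probability $\varpi/\lceil\varpi\rceil$, a trial contributes a fresh copy of $(A_y/\varpi)d_y(\cdot-y)$, and otherwise it contributes zero. Let $u$ be the total. Then $\E u$ is the sum in \eqref{mean}, and the expected number of terms is at most $C\varpi\Omega^n$.

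By Lemma \ref{prob}(b),
\[
\E|u(x)-\E u(x)|^p\le C\varpi^{-p/2}\Big(\sum_yA_y^2\,\E d_y(x-y)^2\Big)^{p/2}+C\varpi^{1-p}\sum_yA_y^p\,\E|d_y(x-y)|^p.
\]
In the first term, apply Jensen's inequality with the weights $\rho(x-y)^2$, whose sum is at most $CL$. In the second, use $\varpi L\ge1$. Since $\rho\le1$, both terms are at most
\[
C\varpi^{-p/2}L^{p/2-1}\sum_yA_y^p\,\E|(d_y/\rho)(x-y)|^p.
\]
Integrating, and using Lemma \ref{convex}(a) and \eqref{coef}, we find that
\[
\E\|u-\E u\|_p^p\le C(\varpi b)^{-p/2}=CC_1^{-p/2}\eta^p.
\]
For a large constant $C_1$, Markov's inequality gives an outcome with $\|u-\E u\|_p\le\eta/2$ and with at most $C\varpi\Omega^n$ terms.

A term drawn at $y$ is centred at $y+e^{-t}M\tau\iota$, which is within $L$ of $y$. The coefficients drawn at $y$ sum to at most $\lceil\varpi\rceil A_y/\varpi\le2bA_y$. Hence $U\le Cb\sum_yA_y(1+|\cdot-y|/L)^{-n-1}$, and \eqref{coef} gives $\|U\|_p+\|U\|_\infty\le CL^n$. Undoing the dilation completes the proof.
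\end{proof}

We can now define the kernel. Let $g^*$ be the PDF proportional to $\prod_{\nu=1}^nw(x_\nu/(24D))$, whose spectrum lies in $\K_{1/24}$. Fix $r\in\mathbb{N}$, $\delta\in(0,1)$, and any Schwartz PDF $\tilde g$ with spectrum in $\K_{1/4}$.

For $l\ge1$, put $b_l=(n+3)^lb_0$, where $b_0$ is a large integer, and let $F_l$ and $L_l$ be the corresponding values of $F$ and $L$. Let $\nu(l)\in[n]$ be congruent to $l$ modulo $n$. Let $\psi^l$ be the pattern for $b=b_l$, with coordinates $1$ and $\nu(l)$ interchanged. Lemma \ref{shell} then holds with $\psi^l$ and $P^{\nu(l)}$ in place of $\psi$ and $P^1$. Set
\begin{equation}\label{kernel}
g=\sum_{l=0}^\infty g^l,\qquad g^0=(1-\delta)\tilde g+\delta g^*,\qquad g^l=F_l^{-r-1}\psi^l(F_l\,\cdot)\quad(l\ge1).
\end{equation}

\begin{lem}\label{ker}
If $b_0$ is large enough, then the following statements hold.
\begin{itemize}
\item[(a)] We have $\sum_{l\ge1}|g^l|\le\delta g^*/2\le g^0/2$. The function $g$ is a strictly positive, rapidly decreasing PDF with $r$ bounded continuous derivatives, and $\|g-\tilde g\|_1\le3\delta$.
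\item[(b)] For $l\ge1$, we have $\sum_{j>l}|g^j|\le CF_l^{-r-n-2}g^*$, and $\sum_{j<l}g^j$ has spectrum in $\{|\xi|\le3DF_l^{1/2}\}$.
\item[(c)] We have $\hat g=\hat g^0$ on $\Z^n+\K_{1/4}$.
\end{itemize}
\end{lem}

\begin{proof}
The spectrum of $a(\lambda Fx/M)$ has first coordinate within $3DF/L=1/8$ of $\lambda M^4\in\Z+1/2$. So $\hat g^l$ vanishes on $\Z^n+\K_{1/4}$ for $l\ge1$, and in particular $\int g^l=0$. The monotonicity of $w$ gives
\begin{equation}\label{dom}
|\psi^l(F_l\,\cdot)|\le Cb_l^2g^*.
\end{equation}
The derivatives of $g^l$ of order at most $r$ are bounded by $Cb_l^2/F_l$, and its spectrum lies in $\K_{3DF_l}$. All the claims now follow from $F_{l+1}=F_l^{n+3}$.
\end{proof}

The main tool for Theorem \ref{main}(b) is a local version of it. Given $s>0$, put $N_0=\lceil s\rceil+1$ and $\chi=\chi_0^{N_0}$, where $\chi_0:\R^n\to[0,1]$ is smooth, equals one on $\K_4$, and vanishes outside $\K_5$. Constants may now also depend on $g$ and $s$.

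\begin{lem}\label{block}
Let $g$ be given by \eqref{kernel}, and let $p\ge4n/s$ be even. Let $f=\theta\chi+f^1$, where $0<\theta\le1$, and where $f^1\ge0$ vanishes outside $\K_1$ and has $\|f^1\|_{\mathcal{C}^s}\le1$. If $m\ge C\theta^{-C}$, then there is a nonnegative linear combination $h$ of at most $m$ location-scale copies of $g$ such that
\[
\|f-h\|_1+\|f-h\|_p\le C\epsilon_m.
\]
The constants do not depend on $\theta$ or $f^1$.
\end{lem}

\begin{proof}
For $k\ge C\theta^{-C}$, we construct an $h$ with at most $Ck^n$ components and error at most $Ck^{-s}(\log k)^{-s/n}$. The lemma follows on taking $k=cm^{1/n}$.

Put $\gamma=\min(1,s)/(10(n+r+1))$ and $\gamma'=\gamma(n+3)^{-n}$. We use only the $n$ largest levels $l$ with $F_l\le k^\gamma$. These supply one pattern for each direction $\nu$, and they satisfy
\begin{equation}\label{levels}
k^{\gamma'}\le F_l\le k^\gamma,\qquad b_l\asymp\log k.
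\end{equation}
Call a function \emph{negligible} on a set if, for every $N$, it is bounded there by $C_Nk^{-N}(1+|x|)^{-N}$.

\emph{Step 1: the high frequencies.} Fix a power of two $\Gamma\ge3De^4$. Put $\Omega_j=\Gamma^jk$ for $j\in\Z$, and let $J$ be the least integer with $\Gamma^{nJ}\ge\log k$. Put $R_j=1+2jk^{-1/2}$, so that $R_{J+1}\le2$. We construct sums of patterns $u^1,\dots,u^J$ successively. Write
\[
v^j=(\Theta_{(\Omega_j)}-\Theta_{(k)})\star f^1-(u^1+\dots+u^{j-1}).
\]
We claim that, for $j\in[J+1]$ and with constants independent of $j$:
\begin{itemize}
\item[(i)] the spectrum of $v^j$ lies in $\{2\Omega_{-j}\le|\xi|\le2\Omega_j\}$;
\item[(ii)] $v^j$ is negligible outside $\K_{R_j}$;
\item[(iii)] $\|v^j\|_p\le C\Omega_j^{-s}$.
\end{itemize}
All moments of $\Theta$ of positive order vanish. Taylor's formula and the rapid decay of $\Theta$ therefore give $\|f^1-\Theta_{(\Omega)}\star f^1\|_p\le C\Omega^{-s}$ for $\Omega\ge k$. Also, $\Theta_{(\Omega)}\star f^1$ is negligible outside $\K_{R_1}$. This proves the claim for $j=1$.

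Suppose that the claim holds up to some $j\le J$. By (i) and telescoping,
\[
v^j=\sum_\Omega\sum_{\nu=1}^nP^\nu_{(\Omega)}\star v^j,
\]
where $\Omega=2^{-i}\Omega_j$ runs from $\Omega_j$ down to $\Omega_{-j}$. For each pair $(\Omega,\nu)$, apply Lemma \ref{shell} to $\mathbf{1}_{\K_{R_j}}v^j$, using the pattern of direction $\nu$ and the accuracy
\[
\eta=2^{-i/4}\,\Gamma^{-s}/(14n).
\]
Since $\Gamma^J\le C\log k$, the hypotheses of that lemma follow from \eqref{levels} for large $k$, and so does $L_l^2/\Omega\le k^{-1/2}$. Let $u^j$ be the total of the resulting sums. Its number of terms is at most
\begin{equation}\label{count}
\frac{C\Omega_j^n}{\log k}\sum_{i\ge0}2^{-in+i/2}\le\frac{C\Omega_j^n}{\log k}.
\end{equation}

The spectrum of $u^j$ lies in $\{e^{-4}\Omega_{-j}/2\le|\xi|\le3De^4\Omega_j\}$, which gives (i) for $j+1$.

All terms chosen so far are centred in $\K_{R_j+k^{-1/2}}$ and have $F_l\sigma_i\le k^{-3/4}$. Their number and their coefficients are bounded by a fixed power of $k$, by \eqref{count} and \eqref{envelope}. So \eqref{dom} and the rapid decay of $g^*$ give (ii) for $j+1$.

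The accuracies $\eta$ sum to at most $\Gamma^{-s}/2$. By (ii), the truncation of $v^j$ to $\K_{R_j}$ costs $O(k^{-s-1})$ in total. Hence
\[
\|v^{j+1}\|_p\le\|(\Theta_{(\Omega_{j+1})}-\Theta_{(\Omega_j)})\star f^1\|_p+\|v^j-u^j\|_p\le C\Omega_j^{-s}+\tfrac12\Gamma^{-s}\|v^j\|_p.
\]
That is, $\Omega_{j+1}^s\|v^{j+1}\|_p\le C+\frac12\Omega_j^s\|v^j\|_p$, which gives (iii) with a uniform constant.

By \eqref{count}, the sum $u=u^1+\dots+u^J$ has at most $Ck^n$ terms. By (iii) for $j=J+1$,
\begin{equation}\label{high}
\|f^1-\Theta_{(k)}\star f^1-u\|_p\le Ck^{-s}(\log k)^{-s/n}.
\end{equation}

\emph{Step 2: from patterns to components.} Replace each term $A_i\psi^l((\cdot-\mu_i)/\sigma_i)$ of $u$ by
\[
A_iF_l^{r+1}\,g\left(\frac{\cdot-\mu_i}{F_l\sigma_i}\right),
\]
and call the resulting sum $H$. The summand $g^l$ of $g$ reproduces the original term. Thus $H=u+H^-+H^+$, where $H^-$ collects the summands $g^j$ with $j<l$, and $H^+$ collects those with $j>l$.

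Lemma \ref{shell} was applied $O(J^2)=O(\log k)$ times, each time to a function of norm at most $Ck^{-s}$. By Lemma \ref{ker}(a,b), \eqref{envelope} and \eqref{levels},
\begin{align}
\|H^+\|_p&\le C(\log k)\,k^{-s}\max_lF_l^{-n-1}L_l^n\le Ck^{-s-\gamma'/2},\label{plus}\\
\|H^-\|_\infty&\le C(\log k)\,k^{-s}\,\Omega_J^{n/p}\max_lF_l^{r+1}L_l^n\le Ck^{-s/2}.\label{minus}
\end{align}
As in the proof of (ii), the functions $u$, $H^-$ and $H^+$ are negligible outside $\K_3$. By Lemma \ref{ker}(b), the spectrum of $H^-$ lies in $\{|\xi|\le C\Omega_Jk^{-\gamma'/2}\}\subset\K_k$. Hence $\Theta_{(k)}\star H^-=H^-$.

\emph{Step 3: the low frequencies.} We now supply the low frequencies of $f$ and cancel $H^-$. Choose $c_0\in(0,1/8]$ such that $\hat g^0$ has no zero in $\K_{2c_0}$. Define a real Schwartz function $Q$, of integral one, by $\hat Q=\hat\Theta(\cdot/c_0)/\hat g^0$. Put $k'=k/c_0$ and $q=Q_{(k')}\star(f-H^-)$. We claim that
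\begin{equation}\label{lattice}
\sum_{z\in\Z^n}q(z/k')\,g(k'\cdot-z)=\Theta_{(k)}\star f-H^-.
\end{equation}
By Poisson summation, the left-hand side has Fourier transform $\hat g(\xi/k')\sum_{z\in\Z^n}\hat q(\xi+k'z)$. The sum vanishes unless $\xi/k'\in\Z^n+\K_{1/4}$. On that set $\hat g=\hat g^0$, by Lemma \ref{ker}(c), and $\hat g^0$ vanishes outside $\K_{1/4}$. So the transform equals $\hat g^0(\xi/k')\hat q(\xi)$, which is the transform of $\Theta_{(k)}\star(f-H^-)$. This proves \eqref{lattice}.

It remains to check the signs of the coefficients. By \eqref{minus} and the H\"older continuity of $f$,
\[
\|q-f\|_\infty\le Ck^{-\min(1,s/2)}.
\]
Since $f\ge\theta$ on $\K_4$, we have $q\ge0$ there when $k\ge C\theta^{-C}$. Outside $\K_4$, the function $q-\theta Q_{(k')}\star\chi$ is negligible, and outside $\K_6$, so is $q$. The derivatives of $\chi$ of order $j\le N_0$ are bounded by $C\chi_0^{N_0-j}$. Taylor's formula therefore gives
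\[
Q_{(k')}\star\chi\ge\chi_0^{N_0}-C\sum_{j=1}^{N_0}k^{-j}\chi_0^{N_0-j}\ge-Ck^{-N_0}.
\]

Keep only those terms of \eqref{lattice} for which $z/k'\in\K_6$ and $q(z/k')>0$. There are at most $Ck^n$ of them. Each discarded coefficient has modulus at most $Ck^{-N_0}(1+|z/k'|)^{-n-1}$. So the discarded sum $H^0$ is $O(k^{-N_0})$ in both $\mathcal{L}_1$ and $\mathcal{L}_\infty$.

Let $h$ be $H$ plus the terms that were kept. Then
\[
f-h=(f^1-\Theta_{(k)}\star f^1-u)-H^++\theta(\chi-\Theta_{(k)}\star\chi)+H^0.
\]
The last two terms are $O(k^{-N_0})$ in $\mathcal{L}_1$ and in $\mathcal{L}_p$. The first two satisfy the required $\mathcal{L}_p$ bound, by \eqref{high} and \eqref{plus}. They are negligible outside $\K_3$, so they also satisfy it in $\mathcal{L}_1$.
\end{proof}

Our last lemma serves both lower bounds. Fix a smooth function $\omega$, compactly supported in $(0,1)^n$, with $\int\omega=0$ and $\int_{(0,1/2)^n}\omega=1$. Call a real, bounded, rapidly decreasing function $\Psi$ a \emph{test function} if
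\begin{equation}\label{test}
\int\omega\Psi-\sum_{j\in\Z^n\setminus\{0\}}\Big|\int\omega(\cdot-j)\Psi\Big|\ge1.
\end{equation}
For $K\in\mathbb{N}$, put $N=K^n$, and define $Th\in\R^N$ by
\[
(Th)_j=\int(h-\phi)(x)\,\Psi(Kx-j)\dd x,\qquad j\in\{0,\dots,K-1\}^n.
\]

\begin{lem}\label{signs}
There is a $c_*=c_*(n,s,B)>0$ with the following property. Let $g$ be any PDF, let $\Psi$ be a test function, and put $\eta_K=c_*K^{-s-n}$. Suppose that every $Th$, $h\in\M_m^g$, is within $\eta_K$, in the maximum norm, of a point of a set $\mathbb{V}\subset\R^N$. If the points of $\mathbb{V}$ have fewer than $e^{N/8}$ distinct sign vectors, then
\[
E_{m,p}(g)\ge c(n,s,B,\Psi)\,K^{-s}\qquad\text{for all }p\in[1,\infty].
\]
\end{lem}

\begin{proof}
For $\varsigma\in\{-1,1\}^N$, let
\[
f_\varsigma=\phi+2c_*K^{-s}\sum_j\varsigma_j\,\omega(K\cdot-j).
\]
The perturbation has integral zero, is supported in $[0,1]^n$, and has $\mathcal{C}^s$ norm at most $Cc_*$. So $f_\varsigma\in\mathcal{F}$ if $c_*$ is small. By \eqref{test}, $\varsigma_j(Tf_\varsigma)_j\ge2\eta_K$ for every $j$.

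By Lemma \ref{prob}(a), a uniformly random $\varsigma$ differs from a given sign vector in at most $N/4$ places with probability at most $e^{-N/8}$. So some $\varsigma$ differs from every sign vector of $\mathbb{V}$ in more than $N/4$ places. For this $\varsigma$, and for every $h\in\M_m^g$,
\[
\frac{N\eta_K}{4}\le\sum_j|(Tf_\varsigma-Th)_j|\le\int|f_\varsigma-h|\sum_j|\Psi(K\cdot-j)|\le C\|f_\varsigma-h\|_p.
\]
The last step uses the fact that $\sum_j|\Psi(K\cdot-j)|$ is bounded in $\mathcal{L}_1$ and in $\mathcal{L}_\infty$, uniformly in $K$.
\end{proof}

\section{Proof of main result}\label{s4}

\subsection{Proof of Theorem \ref{main} (a)}

Let $\Psi$ be the indicator of $(0,1/2)^n$, which is a test function. Up to a fixed vector, $Th$ lists the masses that $h$ gives to the boxes $\mathbb{B}_j=(j+(0,1/2)^n)/K$.

By Lemma \ref{vc}, there are points $x_1,\dots,x_S$, with $S\le C\eta_K^{-3}$, whose empirical measure is within $\eta_K/2$ of $g$ on every axis-parallel box. Location-scale maps preserve such boxes. Thus, for all $\mu$ and $\sigma$, the mass that $\sigma^{-n}g((\cdot-\mu)/\sigma)$ gives to $\mathbb{B}_j$ is within $\eta_K/2$ of
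\[
S^{-1}\,\#\{i\in[S]:\mu+\sigma x_i\in\mathbb{B}_j\}.
\]
The vector of these proportions is determined by the signs of $nS(2K+1)$ affine functions of $(\mu,\sigma)$. By Lemma \ref{warren}, it takes at most $(CSK)^{n+1}$ values.

Round the $m$ weights down to multiples of $\eta_K/(2m)$. We obtain a finite set $\mathbb{V}$ that approximates every $Th$ to within $\eta_K$, and that satisfies
\[
\log\#\mathbb{V}\le Cm\log(Km),
\]
where $C$ depends only on $n$, $s$ and $B$. This is less than $K^n/8$ when $K=\lceil C'(m\log m)^{1/n}\rceil$ and $C'=C'(n,s,B)$ is large. Lemma \ref{signs} now gives the result. \qed

\subsection{Proof of Theorem \ref{main} (b)}

Let $g$ be given by \eqref{kernel}. It does not depend on $s$, $B$ or $p$. By interpolation, it suffices to bound the error in $\mathcal{L}_1$ and $\mathcal{L}_p$ simultaneously, for even $p\ge4n/s$. Since $g$ is bounded, we may also assume that $m$ is large.

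Let $f\in\mathcal{F}$. For $z\in\Z^n$, put $a_z=(11^nB)^{-1}\min_{z+\K_5}\phi$, and let $f^0=\sum_za_z\chi(\cdot-z)$. At most $11^n$ terms are nonzero at any point, so $f^0\le\phi/B\le f$. Choose a smooth $\zeta\ge0$, supported in $\K_1$, with $\sum_z\zeta(\cdot-z)=1$. Then
\[
f=\sum_zf_z,\qquad f_z=a_z\chi(\cdot-z)+\zeta(\cdot-z)(f-f^0).
\]
Both $a_z$ and the $\mathcal{C}^s$ norm of the second term of $f_z$ are at most $w_z=Ce^{C|z|}\phi(z)$. Hence $f_z(\cdot+z)/w_z$ has the form required in Lemma \ref{block}, with $\theta=a_z/w_z\ge ce^{-C|z|}$.

Let $m_z=\lfloor cm(1+|z|)^{-n-1}\rfloor$, with $c$ so small that $\sum_zm_z\le m$. For $|z|\le(\log m)^{2/3}$, we have $m_z\ge\sqrt m$ and $1/\theta\le m^{o(1)}$. For these $z$, Lemma \ref{block} approximates $f_z$ with $m_z$ components. Let $h$ be the sum of these approximations. Then
\[
\|f-h\|_1+\|f-h\|_p\le C\epsilon_m\sum_zw_z(1+|z|)^{(n+1)s/n}+C\sum_{|z|>(\log m)^{2/3}}w_z\le C\epsilon_m.
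\]
In particular, $\int h=1+O(\epsilon_m)$ and $\|h\|_p\le C$. So $h/\int h$ belongs to $\M_m^g$ and satisfies the same error bound.

For the density statement, note that any PDF can be approximated in $\mathcal{L}_1$ by a compactly supported PDF, and then by the convolution of the latter with a dilate of $g^*$. This convolution is a Schwartz PDF with compact spectrum, and so it is a dilate of an admissible $\tilde g$. Dilation preserves both $\mathcal{L}_1$ distances and the classes $\M_m^g$. The statement thus follows from Lemma \ref{ker}(a), since $\delta$ is arbitrary. \qed

\subsection{Proof of Theorem \ref{main} (c)}

Since $\int\omega=0$, we have $(\Theta_{(k)}-\Theta_{(1/k)})\star\omega\to\omega$ in $\mathcal{L}_1$ as $k\to\infty$. The left-hand side of \eqref{test} is continuous in $\Psi\in\mathcal{L}_1$, and is positive at $\Psi=\omega$. So we may fix a Schwartz test function $\Psi$ whose spectrum is compact and omits the origin.

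Let $g$ be regular. A component with parameters $(\mu,\sigma)$ integrates against $\Psi(K\cdot-j)$ to give $\Phi(K\mu-j,\log(K\sigma))$, where
\[
\Phi(y,t)=\int g(x)\Psi(y+e^tx)\dd x=\int\hat\Psi(\xi)\,\hat g(-e^t\xi)\,\ee(y\cdot\xi)\dd\xi.
\]
By regularity, $\partial^\beta(x^\alpha g)$ is integrable whenever the order of $\beta$ is at least that of $\alpha$. Hence $\hat g$ is smooth away from the origin, and its derivatives of order $i$ are $O(|\xi|^{-i}(1+|\xi|)^{-q})$ for every $q$. Integration by parts in the second formula then shows that $\Phi$, and each of its derivatives, is
\begin{equation}\label{decay}
O\big((1+|y|+e^t)^{-q}\big)\qquad\text{for every }q>0.
\end{equation}
The first formula gives
\begin{equation}\label{small}
|\Phi(y,t)-\Psi(y)|\le Ce^{t\min(1,\vartheta)/2}.
\end{equation}

Fix $A>1$, and put $K=\lceil(A^{-1}m\log m)^{1/n}\rceil$ and $\gamma=1/(25A)$. We approximate the vector $(\Phi(y-j,t))_j$, with error $o(\eta_K)$ as $m\to\infty$, uniformly in $(y,t)$.

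If $|y|>2K$ or $t>\gamma\log K$, then the zero vector will do, by \eqref{decay}. If $t<-K^\gamma$, then we may replace $t$ by $-K^\gamma$, by \eqref{small}. Cover the remaining parameter box $\K_{2K}\times[-K^\gamma,\gamma\log K]$ by cubes of side $K^{-\gamma}$. On each cube, replace every coordinate of the vector by its Taylor polynomial of degree $d=\lceil(s+n)/\gamma\rceil$. The error is $O(K^{-\gamma(d+1)})=o(\eta_K)$. Including the zero map, we have used $S\le CNK^{(n+2)\gamma}$ polynomial maps from $\R^{n+1}$ to $\R^N$.

For large $m$, each $Th$ with $h\in\M_m^g$ is therefore within $\eta_K$ of a fixed vector plus a convex combination of $m$ values of these maps. Let $\mathbb{V}$ be the set of all such vectors. The order of the components is irrelevant, so the maps can be selected in at most $\binom{S+m}{m}\le(e(S+m)/m)^m$ ways. For each selection, the $N$ coordinates are polynomials of degree at most $d+1$ in $(n+2)m$ variables, and $(n+2)m\le N$ for large $m$.

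By Lemma \ref{warren}, and since $N/m=O(\log m)$, the logarithm of the number of sign vectors of $\mathbb{V}$ is at most
\[
(n+2)\gamma\,m\log K+O(m\log\log m)\le(3\gamma+o(1))\,m\log m.
\]
For large $m$, this is less than $N/8$, because $N\ge A^{-1}m\log m$. Lemma \ref{signs} gives
\[
\liminf_{m\to\infty}E_{m,p}(g)/\epsilon_m\ge cA^{s/n},
\]
where $c$ does not depend on $A$. Letting $A\to\infty$ finishes the proof. \qed

\appendix
\section{Technical results}\label{app}

The following known results were used above. References are given after the statements.

\begin{lem}\label{expsum}
There are absolute constants $c,C>0$ such that, for all integers $M\ge7$, all $u\in(0,1]$ and all real $\xi$ with $|\xi|\le M^{10}$,
\[
\Big|\frac1M\sum_{M<j\le2M}\ee\big(\xi\log(j+u)\big)\Big|\le C\left((1+|\xi|)^{-1}+M^{-c}\right).
\]
\end{lem}

\begin{lem}\label{prob}
Let $Z_1,\dots,Z_N$ be independent real random variables, and let $S=\sum_i(Z_i-\E Z_i)$.
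\begin{itemize}
\item[(a)] If $|Z_i|\le1$ for all $i$, then $\Pr(S\ge t)\le\exp(-t^2/(2N))$ for $t>0$.
\item[(b)] If $p\ge2$, then $\E|S|^p\le C_p\big[(\sum_i\E Z_i^2)^{p/2}+\sum_i\E|Z_i|^p\big]$.
\end{itemize}
\end{lem}

\begin{lem}\label{vc}
For every probability measure on $\R^n$ and every $\eta\in(0,1)$, there is a list of at most $C(n)\eta^{-3}$ points whose empirical measure differs from it by at most $\eta$ on every axis-parallel box.
\end{lem}

\begin{lem}\label{warren}
A list of $N$ real polynomials of degree at most $d\ge1$, in $v\le N$ variables, takes at most $(8edN/v)^v$ sign vectors in $\{-1,0,1\}^N$.
\end{lem}

\subsection*{Sources for results}

Lemma \ref{expsum} is trivial for $|\xi|\le1$. For $1\le|\xi|\le M/2$, the derivative of the phase is monotone, with modulus between $|\xi|/(3M)$ and $1/2$. The sum is then $O(M/|\xi|)$, by the Kusmin--Landau inequality \citep[Thm.~2.1]{GK}. The remaining range follows from \citet[Thm.~2]{Fo}, which bounds $|\sum_{M<j\le2M}(j+u)^{-it}|$ by $CM^{1-c(\log M/\log t)^2}$ for $t\ge M$. The two parts of Lemma \ref{prob} are due to \citet{Ho} and \citet{Ro}, respectively. Lemma \ref{vc} follows from the uniform deviation inequality of \citet{VC}, applied to boxes. Lemma \ref{warren} is the theorem of \citet{Wa}, in the form that allows zero signs \citep[Cor.~2.1]{GJ}.

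\end{document}
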